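# Period matters: Counting All Substrings under Continual Observation with Polylogarithmic Overhead over a Single Private Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the substring counts of a stream of $T$ letters from an alphabet $U$ can be published after every letter, when each letter must be kept private. Fichtenberger, Henzinger and Upadhyay obtained an error that grows as $\ell^{3/2}$ for patterns of length at most $\ell$. We show that the error is governed by the ratio of the length $|P|$ of a pattern to its shortest period $\operatorname{per}(P)$. For $\epsilon\le1$, we give a polynomial-time $\epsilon$-differentially private algorithm that, with high probability, estimates the count of every pattern at every time with error
$$\frac{|P|}{\operatorname{per}(P)}\cdot\frac{\operatorname{polylog}(T|U|)}{\epsilon}.$$
This is polylogarithmic in $T|U|$ for every pattern that is not highly periodic, whatever its length. When $T\ge4|P|/\epsilon$, it is within the polylogarithmic factor of the error needed to release the count of $P$ alone, once. Under $(\epsilon,\delta)$-differential privacy with $0<\delta\le\epsilon/10$, we prove the analogous statement when any $w$ consecutive letters are protected together. For collections of documents of length $\ell$ and $\delta>0$, we improve the known errors $\tilde O(\ell)$ and $\tilde O(\sqrt\ell)$ for substring and document counting to $\tilde O(\ell/\operatorname{per}(P))$ and $\tilde O(\sqrt{\ell/|P|})$. Finally, over three or more letters, data-independent noise has error $\Omega(\sqrt\ell)$ on patterns of length at most $\ell$, even on those that cannot overlap themselves.

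## 1 Introduction

Many sensitive streams are informative because of the order of their items. A sequence of diagnoses, locations or system calls becomes interesting when it recurs, and an analyst rarely knows beforehand which sequence will recur or how long it will be. Without privacy, a suffix tree gives the count of every pattern of every length. We seek a differentially private counterpart that stays accurate as the stream grows.

The continual observation model is due to Dwork, Naor, Pitassi and Rothblum [DNPR] and to Chan, Shi and Song [CSS]. Its basic problem, binary counting, is the case of a one-letter pattern. Fichtenberger, Henzinger and Upadhyay [FHU] gave an explicit matrix factorization for that problem with a small leading constant. Its optimal dependence on $T$ is now known [BDL, HL].

Longer patterns are much less well understood. As an application of their factorization, [FHU] count all patterns of length at most $\ell$ with an error that grows as $\ell^{3/2}$. Steiner [St] studies approximate matching of one given pattern, also with letter-level privacy. Bernardini, Bille, Gørtz and Steiner [BBGS] count all patterns in a static collection of documents of length $\ell$, protecting whole documents, with error $\tilde O(\ell)$. Guo, Holland and Wu [GHW] mine frequent substrings at that threshold in near-linear time.

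A polynomial loss in $\ell$ looks unavoidable, for three reasons. One letter lies in about $\ell^2/2$ substrings of length at most $\ell$. There are exponentially many patterns. And one letter can change the count of $aa\cdots a$ by $\ell$. Only the last reason concerns an individual count, however, and it applies only to very repetitive patterns. This leads to our question:

> *Can all substring counts be released under continual observation so that each is nearly as accurate as if it were the only number ever released?*

**Our contributions.** The answer is yes, up to a polylogarithmic factor. This holds under pure differential privacy when single letters are protected, and under approximate differential privacy when windows of any length are protected. For example, under letter-level privacy with constant $\epsilon$, a string of length $\sqrt T$ that is not highly periodic is discovered and counted as soon as it has appeared polylogarithmically often. We also prove that data-independent noise, which includes the matrix mechanism, cannot achieve this.

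**Organization.** Sections 1.1–1.3 state the problem, the results and the ideas. Section 2 collects background. Sections 3 and 4 prove the two main theorems. Section 5 gives applications, and Section 6 proves the lower bounds.

### 1.1 The Formal Problem

Let $U$ be a finite ordered alphabet with $|U|\ge2$. A *pattern* is a nonempty string over $U$. We write $\operatorname{occ}(P,x)$ for the number of possibly overlapping occurrences of $P$ in $x$. The letters of $x\in U^T$ arrive one per round. The output of round $t$ must determine an estimate of $\operatorname{occ}(P,x[1..t])$ for every $P$. The stream is fixed in advance, and $T$ is known.

Two streams are *$w$-neighbors* if they agree outside some $w$ consecutive positions [KPXP]. The case $w=1$ is the event-level privacy used in [FHU]. An algorithm $\mathcal M$ is *$(\epsilon,\delta)$-differentially private* if
$$\Pr[\mathcal M(x)\in E]\le e^\epsilon\Pr[\mathcal M(x')\in E]+\delta$$
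for all neighbors $x,x'$ and all events $E$. Here $\mathcal M(x)$ is the entire output sequence.

An integer $p\ge1$ is a *period* of $P$ if $P[i]=P[i+p]$ whenever both letters exist. Let $\operatorname{per}(P)\le|P|$ be the least period, and put
$$\operatorname{ex}(P)=\frac{|P|}{\operatorname{per}(P)},\qquad s_w(P)=\frac{|P|+w}{\operatorname{per}(P)}.$$
The first quantity is the *exponent* of $P$. It is at most $2$ for all but an exponentially small fraction of the patterns of a given length. The second is, up to a constant, the sensitivity of the single number $\operatorname{occ}(P,x)$. Indeed, at most $2s_w(P)$ occurrences meet a window of length $w$. Section 6 shows that changing such a window can change the count by $s_w(P)/6$ when $T\ge2(|P|+w)$.

### 1.2 Our Results

Throughout, $T\ge2$, $w\ge1$, $0<\epsilon\le1$, $0\le\delta\le1/2$ and $0<\beta\le1/2$. Define
$$
\begin{aligned}
g(P)&=\operatorname{ex}(P)+w, & \Lambda&=\lceil\log_2(T|U|/\beta)\rceil &&\text{if }\delta=0,\\
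g(P)&=s_w(P), & \Lambda&=\lceil\log_2(T/(\beta\delta))\rceil &&\text{if }\delta>0.
\end{aligned}
$$
In both cases $1\le s_w(P)\le g(P)$, and $g(P)\le2\operatorname{ex}(P)$ when $w=1$. Constants in $O(\cdot)$ are absolute. Running times count real arithmetic and noise sampling as single steps.

**1. Counting all substrings.** We first treat a single release. An *index* is a finite table of patterns and estimates. A pattern that is absent from the table has estimate $0$.

**Theorem 1 (Private index).** *Call two texts of length at most $T$ neighbors if one is obtained from the other by replacing a substring of length at most $w$ with a string of length at most $w$. There is an $(\epsilon,\delta)$-differentially private algorithm that runs in time polynomial in $T$, $|U|$ and $\Lambda$ and outputs an index with the following property. For every text $x$, with probability at least $1-\beta$, the estimate of every pattern $P$ differs from $\operatorname{occ}(P,x)$ by*
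$$O\big(g(P)\,\Lambda^{11/2}/\epsilon\big).$$

**Theorem 2 (Continual counting of all substrings).** *There is a continual release algorithm that is $(\epsilon,\delta)$-differentially private for $w$-neighbors, runs in time polynomial in $T$, $|U|$ and $\Lambda$, and has the following property. For every stream $x$, with probability at least $1-\beta$, for all $1\le t'\le t\le T$ and all patterns $P$, the output of round $t$ determines an estimate of $\operatorname{occ}(P,x[t'..t])$ with error*
$$O\big(g(P)\,\Lambda^{15/2}/\epsilon\big).$$

Neither theorem restricts the length of the patterns. For $\delta>0$, the error does not depend on the alphabet.

**Applications.** Section 5 gives continual mining of frequent substrings of unbounded length. It also treats the model of [BBGS], in which each person contributes a document.

**Theorem 3 (Documents).** *Let $\delta>0$. Suppose that $n$ documents of length at most $\ell$ arrive one per round, and that neighboring inputs differ in one document. Define $\Lambda$ using $T=n(\ell+1)$. There is a polynomial-time $(\epsilon,\delta)$-differentially private continual release algorithm that, with probability at least $1-\beta$, in every round and for every $P$ with $|P|\le\ell$, estimates*

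- *the total number of occurrences of $P$ with error $O\big(\frac{\ell}{\operatorname{per}(P)}\,\Lambda^{15/2}/\epsilon\big)$, and*
- *the number of documents containing $P$ with error $O\big(\sqrt{\ell/|P|}\;\Lambda^{15/2}/\epsilon\big)$.*

The static bounds $\tilde O(\ell)$ and $\tilde O(\sqrt\ell)$ of [BBGS] are optimal for the worst pattern. Theorem 3 shows that long patterns are polynomially easier, provided, for the first count, that they are not highly periodic.

| Problem | Protected unit | Earlier error | This paper |
|---|---|---|---|
| Substring counts | one letter | $\ell^{3/2}$ for lengths up to $\ell$, $\delta>0$ [FHU] | $\operatorname{ex}(P)$, $\delta=0$ |
| Substring counts | $w$ consecutive letters | | $s_w(P)$, $\delta>0$ |
| Substring counts | document of length $\ell$ | $\ell$, static [BBGS] | $\ell/\operatorname{per}(P)$, $\delta>0$ |
| Document counts | document of length $\ell$ | $\sqrt\ell$, static, $\delta>0$ [BBGS] | $\sqrt{\ell/\lvert P\rvert}$, $\delta>0$ |

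*Table 1. Additive errors, omitting $1/\epsilon$ and logarithmic factors. The last column holds under continual observation.*

**2. Lower bounds.** An algorithm *incurs error $\alpha$* on a family of patterns if, on some input, with probability greater than $1/10$, some pattern of the family is estimated with error at least $\alpha$. As in [FHU], a mechanism is *data-independent* if it adds to the true answers a random vector whose law does not depend on the input.

**Theorem 4 (Lower bounds).** *Let $\delta\le\epsilon/10$. Consider an algorithm that is $(\epsilon,\delta)$-differentially private for $w$-neighbors. It may see all of $x\in U^T$ and answer only once.*

1. *For each fixed $P$ with $T\ge2(|P|+w)/\epsilon$, it incurs error $s_w(P)/(24\epsilon)$ on $P$ alone.*
2. *If $\delta=0$, $|U|\ge3$, $w\ge3$ and $T\ge w(w+1)/\epsilon$, it incurs error $w/(12\epsilon)$ on the patterns of length $w+1$ and exponent $1$.*
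3. *If it is data-independent, $|U|\ge3$ and $2\le\ell\le T$, it incurs error $\sqrt{\ell-1}/20$ on the patterns of length at most $\ell$ and exponent $1$.*

In the range of part 1, Theorem 2 is optimal for each pattern up to its power of $\Lambda$ whenever $w=1$ or $\delta>0$. Part 2 shows that the term $w$ cannot be removed under pure privacy. Part 3 separates our algorithm from every matrix mechanism.

**Remark 1.** Some logarithmic overhead is necessary, since binary counting already requires error $\Omega(\log^2T)$ under pure privacy with fixed $\epsilon<1$ [BDL, HL]. We do not claim that the exponent $15/2$ is optimal. For very short patterns, the bound of [FHU] is smaller than ours.

### 1.3 Our Technical Contribution

**1. Anchors with small sensitivity.** For patterns of length about $\tau$, we mark certain strings of length $\tau$. Every pattern that occurs in the text contains a marked string, and marked strings are sparse in the text. A changed letter affects many patterns, but it affects them all through a few marked positions.

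Selecting positions by local content is a classical idea in string algorithms [Ma, SV]. Our treatment of periodic regions is modeled on the synchronizing sets of Kempa and Kociumaka [KK]. For privacy we add two things: a local rule that enforces sparsity for every outcome of the coins, and fractional weights inside periodic regions. The weights produce the factor $1/\operatorname{per}(P)$ in the error.

**2. Patterns as rectangles.** Each marked position becomes a point whose coordinates are its left and right contexts. A substring count is then a rectangle count, as in compressed text indexes [KU, CEKNP]. Polynomially many rectangles can be answered by the two-dimensional tree mechanism [CSS].

**3. Finding the patterns.** It remains to find privately a polynomial-size list that contains every frequent pattern. For $\delta=0$, we concatenate shorter frequent patterns, as in [BBGS]. Periodic pieces have large error, so we recover them from their primitive roots. For $\delta>0$, we run a private binary search on the lengths of the contexts. This keeps long patterns from inheriting the error of short ones.

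## 2 Notations and Preliminaries

We write $v^\infty$ for $vvv\cdots$. We use the Laplace and Gaussian mechanisms, adaptive composition with additive privacy parameters, and group privacy [DR]. We also use two standard tail bounds:

- A binomial variable with mean at most $R/6$ is at least $R$ with probability at most $2^{-R}$.
- A sum of at most $k$ independent Laplace variables of scale $b$ has absolute value $O(b(\sqrt{k\lambda}+\lambda))$, except with probability $2e^{-\lambda}$.

**Lemma 1 (Periods).**

1. *Distinct occurrences of $P$ start at least $\operatorname{per}(P)$ positions apart.*
2. *If two substrings of a text have least periods $p$ and $q$ and overlap in at least $p+q$ positions, then $p=q$ and their union has period $p$.*
3. *The prefix of $P$ of length $\operatorname{per}(P)$ has pairwise distinct rotations. Its lexicographically least rotation $v$ has exponent $1$, and $P$ is a substring of $v^\infty$. If $\operatorname{ex}(P)\ge2$, then $v$ occurs in $P$.*

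*Proof.* For part 1, the distance between two occurrences is a period.

For part 2, the theorem of Fine and Wilf says that a string of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$; see [Lo]. Apply it to the overlap. The overlap contains a full period of each substring, so both substrings have period $\gcd(p,q)$. Hence $p=q$. Any two positions of the union at distance $p$ lie together in one of the two substrings.

For part 3, two equal rotations would make the prefix a power of a shorter word, whose length would be a period of $P$. So the least rotation is a Lyndon word. No proper nonempty prefix of a Lyndon word is also a suffix [Lo], so its exponent is $1$. The other claims are immediate. ∎

The next lemma is the usual thresholded histogram, which goes back to [KKMN].

**Lemma 2 (Thresholding).** *Let $y(x)$ be a nonnegative vector with at most $T$ nonzero coordinates and $\ell_2$-sensitivity at most $D$. Let $\epsilon',\delta',\beta'\in(0,1/2]$. There is an $(\epsilon',\delta')$-differentially private algorithm that accepts a subset of the support of $y(x)$. With probability at least $1-\beta'$, it accepts every coordinate of value at least $2\theta$, where $\theta=O(D\log(T/(\beta'\delta'))/\epsilon')$.*

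*Proof.* Let $\sigma=O(D\sqrt{\log(1/\delta')}/\epsilon')$ be the standard deviation used by the Gaussian mechanism with parameters $(\epsilon',\delta'/2)$. Add this noise to each nonzero coordinate, and accept those that exceed $\theta=\sigma\sqrt{2\ln(8T/(\beta'\delta'))}$. A union bound gives the accuracy claim.

Fix neighbors $x,x'$. The variant that adds noise on the union of their two supports satisfies the $(\epsilon',\delta'/2)$ privacy inequality for this pair. On either input, it differs from our algorithm only if it accepts a zero coordinate. This has probability at most $\delta'/8$. Our algorithm therefore satisfies the inequality with additive term $\delta'/2+(1+e^{\epsilon'})\delta'/8\le\delta'$. ∎

## 3 Proof of Theorem 1

### 3.1 Levels and anchors

The *levels* are $\tau=1$ and the powers of two $\tau\ge2$ with $2\tau<T$. A pattern belongs to level $1$ if $|P|\le4$, and to level $\tau\ge2$ if $2\tau<|P|\le4\tau$. There are at most $\Lambda$ levels, and a pattern of level $\tau$ satisfies $\tau\le|P|\le4\tau$. A pattern in no level is longer than $T$, so its estimate $0$ is exact.

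Fix a level $\tau$. A *core* is a string of length $\tau$. It is *periodic* if it has a period at most $\tau/4$. Give each core an independent coin that equals $1$ with probability $\min\{1,16\Lambda/\tau\}$. A coin is tossed only when it is first needed.

A core $u$ is *marked* in each of the following cases.

- **Type I.** It is periodic, and its prefix of length $\operatorname{per}(u)$ is the least of that prefix's rotations.
- **Type II.** It is not periodic, but deleting its first or its last letter leaves a string with a period at most $\tau/4$.
- **Type III.** It is not periodic, and its coin equals $1$.

A core of type I has *weight* $\operatorname{per}(u)/\tau$. Every other marked core has weight $1$. Types I and II exist only for $\tau\ge4$.

Let $P$ be a pattern of level $\tau$. If all cores in $P$ are periodic, its *key* is its leftmost marked core. Otherwise its key is its leftmost marked nonperiodic core, if there is one. Write $\omega(P)$ for the weight of the key, and put $r=\lceil\tau/4\rceil$.

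**Lemma 3 (Keys).** *A pattern $P$ of level $\tau$ has a key with probability at least $1-e^{-4\Lambda}$. When it does,*
$$\omega(P)\ge\operatorname{per}(P)/(4\tau).\tag{1}$$
*If all cores in $P$ are periodic, they all have least period $\operatorname{per}(P)$, and the key starts in the first $\operatorname{per}(P)$ positions of $P$.*

*Proof.* Suppose that all cores in $P$ are periodic. Consecutive cores overlap in $\tau-1\ge\tau/2$ positions. By Lemma 1(2), they have a common least period $p$, and hence $\operatorname{per}(P)=p$. The first $p$ cores begin with the $p$ rotations of one word. One of these cores is of type I, with weight $p/\tau$.

Suppose that $P$ has both periodic and nonperiodic cores. Then some nonperiodic core is adjacent to a periodic one, and so is of type II.

Suppose that no core in $P$ is periodic. Its first $r$ cores are distinct, by Lemma 1(1). All their coins equal $0$ with probability at most $e^{-4\Lambda}$.

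In the last two cases $\omega(P)=1$, and (1) follows from $\operatorname{per}(P)\le4\tau$. ∎

A position of a text is an *anchor* if a marked core starts there. It inherits the type and weight of that core. A *stretch* is a set of $r$ consecutive positions.

**Lemma 4 (Sparsity).** *Fix a text and a stretch.*

1. *The type I anchors in the stretch carry the same core $u$, form an arithmetic progression with difference $\operatorname{per}(u)$, and have total weight at most $1$.*
2. *There are at most two type II anchors in the stretch.*
3. *With probability at least $1-2^{-24\Lambda}$, there are at most $24\Lambda$ type III anchors in the stretch.*

*Proof.* Two type I cores in the stretch overlap in at least $3\tau/4$ positions. So they have the same least period $p$, and their union has period $p$. By Lemma 1(3), the least rotation starts exactly once every $p$ positions of that union. This gives the progression, whose weight is at most $(\tau/(4p)+1)p/\tau\le1$.

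Suppose that type II cores start at positions $i<i'$ of the stretch, and that both have a prefix of length $\tau-1$ with a period at most $\tau/4$. These prefixes overlap in at least $3\tau/4$ positions, so their union has a period at most $\tau/4$. The union contains the whole core at $i$, which is nonperiodic. This is a contradiction. The same argument applies to suffixes, which proves part 2.

The nonperiodic cores in a stretch are distinct, by Lemma 1(1). The number of type III anchors is therefore binomial with mean at most $4\Lambda$. This proves part 3. ∎

Call the coins *good for $x$* if every pattern occurring in $x$ has a key and, at every level, every stretch of $x$ has at most $24\Lambda$ type III anchors. For a fixed $x$, the coins fail to be good with probability at most
$$T^2e^{-4\Lambda}+T\Lambda\,2^{-24\Lambda}\le\beta/4.\tag{2}$$

Put $K=54\Lambda$. An anchor $i$ is *retained* if the anchors at distance less than $r$ from $i$, including $i$, have total weight at most $K$. This rule has two consequences.

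- For all coins and all texts, each stretch has retained weight at most $K$. Indeed, the whole stretch is at distance less than $r$ from any retained anchor in it.
- If the coins are good, each stretch has total weight at most $27\Lambda$, so every anchor is retained.

Pad the text on both sides with a new symbol $\bot$. Each retained anchor $i$ gives a *point* with the anchor's weight. Its two coordinates are the *left and right contexts*
$$x[i-1]\,x[i-2]\cdots x[i-4\tau]\qquad\text{and}\qquad x[i]\,x[i+1]\cdots x[i+4\tau-1].$$
For a pattern $P$ with a key, let $P^+$ be the suffix of $P$ that starts at the key. Let $P^-$ be the reversal of the part before the key, which may be empty.

**Lemma 5 (Points).**

1. *For all coins, the points of two neighboring texts differ by removing and adding points of total weight at most $D_\tau=66K(1+w/\tau)$.*
2. *Suppose that the coins are good for $x$ and that $P$ has level $\tau$ and a key. The points whose left context begins with $P^-$ and whose right context begins with $P^+$ have total weight $\omega(P)\operatorname{occ}(P,x)$.*

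*Proof.* Whether position $i$ gives a point, and which point it gives, depends only on its two contexts. In each text, the contexts of at most $w+8\tau$ positions are affected by the replacement. The other positions of the two texts correspond and give identical points. The affected positions of each text lie in at most $4w/\tau+33$ stretches. This proves part 1.

Being marked is a property of the core alone. Every occurrence of $P$ therefore has an anchor of weight $\omega(P)$ at the position of the key, and this anchor is retained. Conversely, each point with the stated contexts comes from exactly one occurrence. ∎

### 3.2 Counting a public list of patterns

**Lemma 6.** *There is a number $A=O(\Lambda^{11/2}/\epsilon)$ with the following property. Fix the coins and a list of at most $2^{8\Lambda}$ patterns of level $\tau$. An $\epsilon/(2\Lambda)$-differentially private algorithm estimates their counts in time polynomial in $T$ and the size of the list. If the coins are good for $x$, then with probability at least $1-\beta/(4\Lambda)$ every listed $P$ has error at most $A\,s_w(P)$.*

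*Proof.* A listed pattern without a key receives estimate $0$. This is exact for good coins.

Let $N$ be the size of the list. In lexicographic order, the contexts with a given prefix form an interval. The intervals for the strings $P^-$ split the possible left contexts into at most $2N+1$ consecutive classes. The strings $P^+$ do the same for the right contexts. We obtain a grid that depends only on the list and the coins. By Lemma 5(2), $\omega(P)\operatorname{occ}(P,x)$ is the weight of a rectangle in this grid.

Pad both sides of the grid to a power of two. A *dyadic rectangle* is a product of two dyadic intervals. Each point lies in $O(\Lambda^2)$ dyadic rectangles. By Lemma 5(1), the vector of their weights has $\ell_1$-sensitivity $O(D_\tau\Lambda^2)$. Release it with independent Laplace noise of scale
$$b=O(D_\tau\Lambda^3/\epsilon)=O\big((1+w/\tau)\Lambda^4/\epsilon\big).$$

Every rectangle is a disjoint union of $O(\Lambda^2)$ dyadic ones. To estimate the count of $P$, add their noisy weights and divide by $\omega(P)$. Apply the Laplace tail bound with $\lambda=O(\Lambda)$ and take a union bound over the list. With the required probability, every noise sum is $O(b\Lambda^{3/2})$. By (1), the error for $P$ is then
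$$O\left(\frac{\tau}{\operatorname{per}(P)}\Big(1+\frac w\tau\Big)\frac{\Lambda^{11/2}}{\epsilon}\right).$$
The lemma follows because $\tau\le|P|$. ∎

The algorithm of Theorem 1 chooses a list of *candidates* at each level and applies Lemma 6 to it. The index consists of all candidates and their estimates. These applications together use privacy budget at most $\epsilon/2$ and fail with probability at most $\beta/4$.

It remains to choose the lists so that every omitted pattern has a small count. We prove privacy for each fixed outcome of the coins. Privacy for random coins follows by averaging.

### 3.3 Candidates when $\delta=0$

Process the levels in increasing order. At level $1$, all patterns are candidates. There are at most $2|U|^4\le2^{8\Lambda}$ of them.

After a level has been processed, *keep* each of its candidates $v$ that has $\operatorname{ex}(v)\le2$ and an estimate greater than $A\,s_w(v)$. If more than $T^2$ strings have been kept in total, stop and output the empty index.

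At level $\tau\ge2$, a *piece* is a nonempty substring of $v^\infty$ of length at most $2\tau$, where $v$ was kept at an earlier level. The candidates are the patterns of level $\tau$ that are concatenations of two pieces. Since $|v|\le2\tau<T$, there are at most $T^4$ pieces and at most $T^8\le2^{8\Lambda}$ candidates.

The running time is polynomial. Each list is a function of earlier private outputs, so the algorithm is $\epsilon$-differentially private.

For accuracy, suppose that the coins are good and that no application of Lemma 6 fails. Then every kept string occurs in $x$, so the algorithm does not stop early. We prove by induction on the level that
$$\operatorname{occ}(P,x)\le2A(2+w)\quad\text{for every pattern $P$ that is not a candidate.}\tag{3}$$

There is nothing to prove at level $1$. Let $P$ be a noncandidate of level $\tau\ge2$, and split it into two nonempty parts of length at most $2\tau$. One part $Q$ is not a piece. If $\operatorname{ex}(Q)\le2$, let $v=Q$. Otherwise let $v$ be the least rotation that Lemma 1(3) gives for $Q$.

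In both cases $\operatorname{ex}(v)\le2$, the string $v$ occurs in $P$, and $Q$ is a substring of $v^\infty$. Moreover, $v$ belongs to an earlier level. Since $Q$ is not a piece, $v$ was not kept.

If $v$ was not a candidate, it satisfies (3) by induction. If it was a candidate, then
$$\operatorname{occ}(v,x)\le2A\,s_w(v)\le2A(2+w).$$
Since $\operatorname{occ}(P,x)\le\operatorname{occ}(v,x)$, this proves (3).

Thus every pattern has error $O(A(\operatorname{ex}(P)+w))$. This proves Theorem 1 for $\delta=0$.

### 3.4 Candidates when $\delta>0$

At each level, run the following search once on the left contexts and once on the right contexts.

Each point holds a length $c$, initially $0$. For $d=4\tau,2\tau,\ldots,1$, in this order:

1. Each point with $c+d\le4\tau$ submits the prefix of its context of length $c+d$.
2. Apply Lemma 2 to the vector giving the total weight submitted for each string. Use the parameters $\epsilon'=\epsilon/(4\Lambda^2)$, $\delta'=\delta/(4\Lambda^2)$ and $\beta'=\beta/(8\Lambda^2)$.
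3. Each point whose submission was accepted replaces $c$ by $c+d$.

Given the earlier accepted sets, the submission of a point depends only on its own context. By Lemma 5(1), the vector in step 2 has $\ell_1$-sensitivity, and hence $\ell_2$-sensitivity, at most $D_\tau$. Its threshold is
$$\theta_\tau=O\big((1+w/\tau)\Lambda^4/\epsilon\big).$$
There are at most $2\Lambda^2$ calls to Lemma 2 over all levels. Together they use privacy budget at most $(\epsilon/2,\delta/2)$ and fail with probability at most $\beta/4$.

A string over $U$ is *found* by a search if it is empty or is a prefix of a string accepted in that search.

**Lemma 7.** *Suppose that no call to Lemma 2 fails. If the points whose contexts begin with a string $z$ over $U$ have total weight at least $2\theta_\tau$, then $z$ is found.*

*Proof.* Suppose not. We claim that after the iteration with step $d$, all these points hold the same $c$, and $c\le|z|<c+d$. This holds initially with $d=8\tau$.

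Consider the iteration with step $d$, so that $c\le|z|<c+2d$ beforehand. If $c+d\le|z|$, all these points submit the same prefix of $z$, and it is accepted. If $c+d>|z|$, any string they submit extends $z$. It is rejected, because $z$ is not found. The claim is preserved in both cases.

At the end $c=|z|>0$, so $z$ itself was accepted. This is a contradiction. ∎

The candidates are the patterns of level $\tau$ that consist of the reversal of a string found by the left search, followed by a string found by the right search. A found string is always a substring of $x$ or the reversal of one. Hence there are at most $T^4$ candidates. By composition, the whole algorithm is $(\epsilon,\delta)$-differentially private.

Suppose that the coins are good and that no application of Lemma 2 or Lemma 6 fails. By (2), this has probability at least $1-\beta$. Candidates have error at most $A\,s_w(P)$. A noncandidate $P$ that occurs in $x$ has a key, and one of $P^-$ and $P^+$ was not found. Lemmas 5 and 7 give $\omega(P)\operatorname{occ}(P,x)<2\theta_\tau$. By (1),
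$$\operatorname{occ}(P,x)<\frac{8\tau\theta_\tau}{\operatorname{per}(P)}=O\big(s_w(P)\Lambda^4/\epsilon\big).$$
This completes the proof of Theorem 1. ∎

## 4 Proof of Theorem 2

We use the dyadic decomposition of time [DNPR, CSS]. Substring counts are not additive over adjacent intervals, but the loss at each boundary is only $O(s_w(P))$.

Let $H=1+\lfloor\log_2T\rfloor$. A *block* is an interval of the form $(iw2^j,(i+1)w2^j]$, with integers $i,j\ge0$, that ends by time $T$. There are at most $2T$ blocks, of at most $H$ different lengths. When a block ends, apply Theorem 1 to its text with parameters
$$\epsilon/(2H),\qquad\delta/(2H),\qquad\beta/(2T).$$
These parameters change $\Lambda$ by at most a constant factor. The output of round $t$ consists of all indexes built so far.

A window of $w$ positions meets at most two blocks of each length. So at most $2H$ indexes have different inputs on two $w$-neighbors, and those inputs are neighbors in the sense of Theorem 1. Privacy follows by composition.

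An interval $[t',t]$ is a disjoint union of at most $2H$ blocks and at most two leftover intervals, each shorter than $w$. Estimate $\operatorname{occ}(P,x[t'..t])$ by adding the estimates from these blocks. With probability at least $1-\beta$, all indexes are accurate. The block errors then add up to $O(H^2g(P)\Lambda^{11/2}/\epsilon)$.

An occurrence that lies in none of these blocks starts either in a leftover interval or in the last $|P|-1$ positions of a block. These are at most $2H+2$ intervals of length at most $|P|+w$. By Lemma 1(1), each contains at most $s_w(P)+1\le2g(P)$ starting positions. The total error is therefore $O(g(P)\Lambda^{15/2}/\epsilon)$. ∎

## 5 Applications in Continual Release

### 5.1 Frequent substrings of unbounded length

**Corollary 1.** *Let $w=1$ and $\delta=0$. There is a number $\alpha=O(\Lambda^{15/2}/\epsilon)$ and a polynomial-time $\epsilon$-differentially private algorithm that publishes a list of patterns in every round. With probability at least $1-\beta$, for every $t$, the list of round $t$ contains only substrings of $x[1..t]$, and it contains every $P$ with $\operatorname{occ}(P,x[1..t])>2\alpha\operatorname{ex}(P)$.*

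*Proof.* Let $\alpha\operatorname{ex}(P)$ be the error bound of Theorem 2. List the patterns whose estimates exceed this bound. Each of them appears in one of the published tables. ∎

### 5.2 Documents: proof of Theorem 3

We give half of the privacy budget and half of the failure probability to each statistic. This changes only constants. Pad each document to length $\ell+1$ with a new letter, and let $x$ be the concatenation. Replacing a document turns $x$ into an $\ell$-neighbor. Theorem 2 with $w=\ell$ gives the first bound.

Document counts are additive over disjoint sets of documents. By the dyadic decomposition of Section 4, applied to the $n$ rounds, the second bound follows from a single release with error $O(\sqrt{\ell/|P|}\,\Lambda^{11/2}/\epsilon)$. We construct this release by modifying Section 3. Only level $1$ and the levels with $2\tau<\ell$ are needed.

**Few points per document.** Compute anchors and contexts within each document separately, and ignore weights and retention. Drop a type I anchor at position $i$, with core $u$, if $u$ also occurs at position $i-2\operatorname{per}(u)$ of the document. Each remaining anchor gives a point. If a document has more than $k=140\Lambda\ell/\tau$ points, discard all of them.

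Suppose that the coins are good for $x$. By Lemma 4, a stretch has at most two remaining type I anchors, and so at most $28\Lambda$ remaining anchors. A document is covered by at most $5\ell/\tau$ stretches. Hence no document has its points discarded.

For a document $S$ and strings $a,b$, let $f_S(a,b)=1$ if some point of $S$ has left and right contexts beginning with $a$ and $b$. Otherwise let $f_S(a,b)=0$. We claim that for good coins and every $P$ of level $\tau$ with a key,
$$f_S(P^-,P^+)=1\quad\Longleftrightarrow\quad P\text{ occurs in }S.\tag{4}$$

Only a key of type I needs an argument. Let $p=\operatorname{per}(P)$. Suppose that the leftmost occurrence of $P$ in $S$ starts at $j$ and has its key at $i$. Lemma 3 gives $i-j<p$. If the anchor $i$ were dropped, then $S[i-2p\,..\,j+|P|-1]$ would have period $p$, by Lemma 1(2). Then $P$ would also occur at $j-p$, a contradiction. This proves (4).

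**Candidates.** Run the searches of Section 3.4, now counting the number of documents that submit each string. This vector has $\ell_2$-sensitivity at most $\sqrt{2k}$, so the threshold is $\theta=O(\sqrt k\,\Lambda^3/\epsilon)$. The proof of Lemma 7 applies with numbers of documents in place of weights. With (4), it shows that every noncandidate occurs in fewer than $2\theta$ documents, provided the coins are good and no call to Lemma 2 fails.

**Counting each document once.** We combine heavy paths, as used in [BBGS], with the staircase view of colored range counting [KRSV]. Build one trie on the strings found by the left search and one on those found by the right search. Each has at most $T^2$ nodes. Partition each trie into heavy paths [ST]. A path from the root meets $O(\Lambda)$ heavy paths, and it meets each of them in an initial segment.

Fix heavy paths $a_1,a_2,\ldots$ and $b_1,b_2,\ldots$ in the two tries. Put $F_S(i,j)=f_S(a_i,b_j)$, and let $F_S$ be zero beyond the ends of the paths. Let $k'$ be the number of points of $S$ whose contexts begin with $a_1$ and $b_1$. Then $F_S$ is the indicator of a staircase, namely a union of $k'$ rectangles of the form $[1,i]\times[1,j]$. Define
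$$G_S(i,j)=F_S(i,j)-F_S(i+1,j)-F_S(i,j+1)+F_S(i+1,j+1).$$
This function has three properties.

- It is nonzero only at the outer and inner corners of the staircase. There are at most $2k'$ of these.
- Its sum over any rectangle telescopes to four values of $F_S$, so the sum has absolute value at most $2$.
- $F_S(i,j)=\sum_{i'\ge i,\ j'\ge j}G_S(i',j')$.

Let $V_S$ list the sums of $G_S$ over all dyadic rectangles, for all pairs of heavy paths. The numbers $k'$ add up to $O(k\Lambda^2)$ over these pairs, and each corner lies in $O(\Lambda^2)$ dyadic rectangles. So $V_S$ has $O(k\Lambda^4)$ nonzero entries, and $\|V_S\|_2=O(\sqrt k\,\Lambda^2)$ for every outcome of the coins.

Release $\sum_SV_S$ by the Gaussian mechanism with parameters $(\epsilon/(2\Lambda),\delta/(2\Lambda))$. The noise has standard deviation $O(\sqrt k\,\Lambda^{7/2}/\epsilon)$. Over all levels, and together with the searches, this is within the privacy budget.

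A candidate without a key receives estimate $0$, which is exact for good coins. By (4) and the third property, the document count of any other candidate is a sum of $O(\Lambda^2)$ entries of $\sum_SV_S$. There are at most $T^4$ candidates per level. The Gaussian tail bound therefore gives, except with probability $\beta/4$, the simultaneous error
$$O(\sqrt k\,\Lambda^5/\epsilon)=O\big(\sqrt{\ell/|P|}\;\Lambda^{11/2}/\epsilon\big).$$
This also bounds the error $2\theta$ of the noncandidates. ∎

## 6 Lower bounds

*Proof of Theorem 4(1).* Let $m=|P|$ and $p=\operatorname{per}(P)$. We first construct strings $X,X'$ of length $2m-1$ that differ only in the middle letter and whose counts of $P$ differ by at least $m/(2p)$.

Suppose that $m<2p$. Choose a letter $c$ with $P\ne c^m$. Transform $c^mPc^m$ into $c^{3m}$ one letter at a time. Some step changes the count. Take the $2m-1$ letters centered at the changed position, before and after that step.

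Suppose that $m\ge2p$. Let $X$ be the extension of $P$ to length $2m-1$ with period $p$. It contains at least $m/p$ occurrences. Obtain $X'$ by changing the middle letter. An occurrence of $P$ in $X'$ would contain that letter, together with at least $p$ unchanged letters on one side of it. By Lemma 1(3), it would start at a position congruent to $1$ modulo $p$. But $X$ has an occurrence at that position with a different letter in the middle. So $X'$ has no occurrence.

Let $k=\lceil w/(2m)\rceil\ge(m+w)/(3m)$. In the concatenations $X^k$ and $(X')^k$, the middle letters lie within $w$ consecutive positions. An occurrence that contains a middle letter lies inside one copy of $X$ or $X'$. All other occurrences are common to both strings. The two counts therefore differ by at least $km/(2p)\ge s_w(P)/6$.

Now let $q=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Pad $X^{qk}$ and $(X')^{qk}$ identically to length $T$. These texts are joined by $q$ neighboring steps, and their counts differ by at least $s_w(P)/(12\epsilon)$. Suppose that on both texts the error is below half this amount with probability at least $9/10$. Group privacy then gives
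$$\frac9{10}\le\frac e{10}+eq\delta\le\frac e5,$$
which is false. ∎

For the next two parts, name three of the letters $0$, $1$ and $\#$. If $z$ is a binary string, the pattern $\#z$ has exponent $1$.

*Proof of Theorem 4(2).* We use a packing argument; compare [BBGS, Theorem 5]. Let $k=\lfloor w/(3\epsilon)\rfloor\ge w/(6\epsilon)$. For $z\in\{0,1\}^w$, let $x_z$ be $(\#z)^k$ padded with zeros. Any two of these texts are joined by $k$ neighboring steps.

Let $E_z$ be the event that, among these $2^w$ patterns, only $\#z$ has an estimate above $k/2$. These events are disjoint. Suppose that on each $x_z$ all errors are below $k/2$ with probability at least $9/10$. Then on one fixed text, every $E_z$ has probability at least $0.9e^{-w/3}$. This is impossible, because $0.9\cdot2^we^{-w/3}>1$. ∎

*Proof of Theorem 4(3).* Let $h=\ell-1$ and $\alpha=\sqrt h/20$. Let $Z$ be the noise on the patterns $\#z$, where $z$ is binary and $1\le|z|\le h$. Suppose that $\|Z\|_\infty<\alpha$ with probability at least $9/10$. For $y\in\{0,1\}^h$, define the linear statistic
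$$\Phi_y(Z)=\sum_{j=1}^h\Big(Z[\#y_1\cdots y_{j-1}y_j]-Z[\#y_1\cdots y_{j-1}\bar y_j]\Big),\qquad\bar y_j=1-y_j.$$

Fix $Z$ with $\|Z\|_\infty<\alpha$, and choose $y$ uniformly. The summands are martingale differences bounded by $2\alpha$. Chebyshev's inequality gives
$$\Pr_y\big[|\Phi_y(Z)|\ge h/2\big]\le16\alpha^2/h=1/25.$$
So some fixed $y$ satisfies $\Pr_Z[|\Phi_y(Z)|<h/2]\ge0.86$.

The texts $\#y$ and $0y$, padded with zeros, differ in one letter. Applied to the mechanism's output, $\Phi_y$ equals $h+\Phi_y(Z)$ on the first text and $\Phi_y(Z)$ on the second. It exceeds $h/2$ with probability at least $0.86$ on the first and at most $0.14$ on the second. Since $0.86>0.14e+0.1$, this contradicts privacy. ∎

**Remark 2.** The square root in Theorem 3 is necessary, up to logarithmic factors, for each pattern length $m$ with $1+\log_2\ell\le m\le\ell$, when $|U|\ge3$, $\epsilon=1$ and $\delta=o(1/n)$. As in [BBGS], we reduce from marginals. Let $d=\lfloor\ell/m\rfloor$, and choose distinct patterns $P_j=\#z_j$ of length $m$ for $j\le d$. Encode a row of $d$ bits by writing $P_j$ in slot $j$ if bit $j$ is $1$, and $0^m$ otherwise. The document counts of the $P_j$ are the column sums. Estimating all $d$ column sums of $n$ rows within $n/3$, with probability $2/3$ and these privacy parameters, requires $n=\tilde\Omega(\sqrt d)$ [BUV]. So error $\tilde\Omega(\sqrt{\ell/m})$ is unavoidable for a suitable $n$.

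## 7 Conclusion

We asked whether all substring counts can be released continually with nearly the accuracy of a single count. Up to polylogarithmic factors they can, under pure privacy for single letters and under approximate privacy for windows of any length. With letter-level privacy, the cost of a pattern is its exponent. Reaching this cost requires noise that depends on the data.

Two quantitative questions remain open. The first is the correct power of the logarithm. The second is the running time, which is a polynomial of large degree in our construction and which we have not tried to optimize.
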